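# On the Minimal Revision Problem with Random Labels: A Constant Expected Ratio from Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a temporal logic mission is infeasible, a planner should propose a small set of requirements to give up. This Minimal Revision Problem is hard to approximate in the worst case. We study instances whose structure is arbitrary and whose labels are drawn independently and uniformly from $M$ possibilities. The main theorem covers every increasing set family over which nonnegative linear weights can be minimized exactly in polynomial time. For every such family, a member with few labels can be found in expected polynomial time, with expected approximation ratio bounded by an absolute constant. Examples are the graph form of minimal revision, directed label cut and labeled perfect matching. If linear weights can be minimized only within a constant factor, the expected ratio is $2^{O(\sqrt{\log\log M})}$. The latter bound holds for every system and every fixed Büchi mission automaton, when the revisable requirements ask the robot to avoid randomly placed hazards. For comparison, the worst expected ratio of the heuristic of Kim, Fainekos and Sankaranarayanan on randomly labeled reachability instances is $\Theta(\log M/\log\log M)$.

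## I. Introduction

A robot that accepts high-level commands will sometimes receive one that it cannot carry out. In automata theoretic planning, this means that the product of the system and the specification has no accepting run. The user then needs a feasible specification close to the intended one.

Fainekos (2011) began the study of such revisions for Linear Temporal Logic. Kim, Fainekos and Sankaranarayanan (2014) measured a revision by the number of literals deleted from a Büchi automaton, and proved that the resulting Minimal Revision Problem (MRP) is NP-complete. They also gave a Dijkstra-like heuristic, AAMRP. Its ratio is unbounded in general, but it never exceeded 1.333 in their random experiments.

No worst-case guarantee can resemble these experiments. The graph form of MRP contains Red-Blue Set Cover, so it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ on inputs of size $N$ (Carr et al. 2000; Dinur and Safra 2004). The hard instances, however, coordinate the labels with the graph. This paper asks what remains of the difficulty when an adversary chooses the structure and the labels are independent and uniform.

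The answer does not depend on the structure being a path. Whenever the ordinary weighted version of a covering problem can be solved exactly, its minimum-label version has a constant expected ratio. The algorithm sees the problem only through the weighted solver. In particular, it needs no approximate counting, so it also applies to cuts, where the corresponding counting problem is believed to be hard. A variant works with an approximate solver, which lets us treat general mission automata.

## II. Problem Formulation

Let $\mathcal T$ be a finite state machine and $\mathcal B$ a Büchi automaton whose guards are in disjunctive normal form. A revision deletes literals from the guards. It is valid if the revised product has an accepting run. We use two forms of the problem.

**Example 1 (Graph form).** A directed graph has a source $v_s$ and a set $V_f$ of accepting vertices. Each edge is free or carries one label from $[M]=\{1,\dots,M\}$. An edge with several labels is represented by a path. A *lasso* is a path from $v_s$ to an accepting vertex together with a cycle through that vertex. We seek a lasso with the fewest distinct labels. This is the problem on which AAMRP operates.

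**Example 2 (Hazards).** The system $\mathcal T$, its mission propositions and a mission automaton over those propositions are arbitrary. There are also hazards $\pi_1,\dots,\pi_M$. Each system state has an arbitrary number of *slots*, and each slot names one hazard that holds there. The conjunction $\neg\pi_1\wedge\dots\wedge\neg\pi_M$ is added to $t\ge1$ clauses of the automaton, which we call *guarded*. Only these literals may be deleted. We seek the fewest hazards whose deletion from all guarded clauses is a valid revision. If deleted occurrences are counted separately, as in Kim et al. (2014), every approximation ratio grows by a factor of at most $t$.

Both examples fit one formulation. Let $E$ be a set of $n$ slots; in Example 1 these are the labeled edges. Let $\mathcal A\subseteq2^E$ be *increasing*, that is, closed under supersets, with $E\in\mathcal A$ and $\emptyset\notin\mathcal A$. Given a labeling $\chi:E\to[M]$, call $R\subseteq[M]$ *valid* if $\chi^{-1}(R)\in\mathcal A$.

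**Problem 1.** Given $\chi$, find a valid set of minimum size. This size is denoted by $\mathrm{OPT}$.

**Assumption 1.** The family $\mathcal A$ and the number $M\ge2$ are fixed first. The labels $\chi(e)$ are then independent and uniform on $[M]$.

An *$\alpha$-oracle* is a deterministic procedure that, given nonnegative slot weights, returns a member of $\mathcal A$ whose weight is at most $\alpha$ times the minimum. It is *exact* if $\alpha=1$. The *expected ratio* of an algorithm with output $R$ is $\mathbb E[|R|/\mathrm{OPT}]$, taken over the labels and the algorithm's coins. Oracle calls, operations on real numbers and uniform random draws are counted at unit cost.

**Contributions:** Under Assumption 1, an exact oracle yields a constant expected ratio (Theorem 1). For fixed $\alpha$, an $\alpha$-oracle yields expected ratio $2^{O(\sqrt{\log\log M})}$ (Theorem 2). Corollary 1 applies these results to both examples. Theorem 3 determines the order of the worst expected ratio of AAMRP on reachability instances.

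## III. Preliminaries

Logarithms are natural unless a base is shown, and $\ln_+x=\max\{0,\ln x\}$. Let $\mu_q$ be the law of a set that contains each element independently with probability $q$; the ground set will be clear from context. For a random set $Y$, the set $Y_\theta$ keeps each element of $Y$ independently with probability $\theta$.

We write $D(Y\|\mu_q)$ for relative entropy and $d(b\|q)$ for the relative entropy between coins of biases $b$ and $q$. We use the chain rule, joint convexity, data processing and the elementary facts

$$d(b\|q)\ge b\ln(b/q)-b+q, \tag{1}$$

$$\arg\max_b\,[\gamma b-d(b\|q)]=\frac{qe^\gamma}{1-q+qe^\gamma}. \tag{2}$$

**Lemma 1.** *Let $0<q<1$. Any random set $Y$ can be coupled with independent uniform variables $U_e\in[0,1]$ so that*

$$\mathbb E\sum_{e\in Y}\ln_+(U_e/q)\le D(Y\|\mu_q).$$

*Proof.* Generate $Y$ one slot at a time. Let $\rho_e$ be the conditional probability that $e\in Y$ given the earlier decisions, and include $e$ when $U_e\le\rho_e$. The conditional contribution of $e$ is $\int_0^{\rho_e}\ln_+(u/q)\,du$. By (1), this is at most $d(\rho_e\|q)$. The chain rule completes the proof. ∎

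Let $k$ be the least positive integer with $\binom Mk\mu_{k/M}(\mathcal A)\ge1/M$. Put

$$p=k/M,\qquad \lambda=\ln(1/p),\qquad \Delta=-\ln\mu_p(\mathcal A),\qquad f(W)=\min_{A\in\mathcal A}|A\setminus W|.$$

**Lemma 2.** *Under Assumption 1:*

*(a) $\Pr[\mathrm{OPT}<k]\le1/M$.*

*(b) $\Delta\le2k(\lambda+1)$.*

*(c) If $1<c\le1/p$ and $W\sim\mu_{cp}$, then $\mathbb Ef(W)\le\Delta/\ln c$.*

*Proof.* Part (a) is a union bound over the sets of $k-1$ labels. Part (b) holds because $\ln\binom Mk$ and $\ln M$ are both at most $k(\lambda+1)$. For (c), let $Y$ have law $\mu_p$ conditioned on $\mathcal A$, so that $D(Y\|\mu_p)=\Delta$. Apply Lemma 1 and take $W=\{e:U_e\le cp\}$. Every element of $Y\setminus W$ contributes at least $\ln c$ to the sum. ∎

Every ratio is at most $M$. Hence part (a) gives, for any algorithm,

$$\mathbb E[|R|/\mathrm{OPT}]\le\mathbb E|R|/k+1. \tag{3}$$

## IV. Minimal Revision and Linear Optimization

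In Example 1, let $\mathcal A$ consist of the slot sets that, with the free edges, contain a lasso. In Example 2, let $A\in\mathcal A$ if some accepting run uses guarded clauses only to enter states whose slots all lie in $A$. Here the run must obey the mission literals, and the hazard literals are ignored.

**Proposition 1.** *The following oracles run in polynomial time:*

*(a) an exact oracle for Example 1;*

*(b) an exact oracle for Example 2, if the only cycles of $\mathcal T$ are self-loops at states with no other successor;*

*(c) a $2t$-oracle for Example 2 in general.*

*Proof.* (a) A subgraph with a lasso contains a simple one: a simple cycle through an accepting vertex $v$, and a simple path from $v_s$ that first meets the cycle at a vertex $u$. This splits into edge-disjoint paths from $v_s$ to $u$, from $u$ to $v$, and from $v$ to $u$, the last being nonempty. Minimize the sum of the three shortest-path lengths over $u$ and $v$.

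(c) Form the product graph, with an edge for each system transition and each clause whose mission literals hold at its target. Give a guarded edge the total weight of the slots of the state it enters, and give other edges weight zero. Apply (a). A simple lasso enters each product vertex at most twice, and guarded clauses lead to at most $t$ automaton states. So it pays for each slot it needs at least once and at most $2t$ times.

(b) A run enters every system state at most once, except its final state $z$. Enumerate $z$ and whether all slots of $z$ are taken. If they are, charge for them once. Otherwise, delete the guarded edges into $z$. The computation in (c), restricted to runs ending in $z$, is now exact. ∎

## V. An Approximation Algorithm for Random Labels

In the next two theorems, $C$ is an absolute constant. The algorithms always return a valid set and have expected running time polynomial in $n$ and $M$, and also in $r$ for Theorem 2.

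**Theorem 1.** *Under Assumption 1, an exact oracle for $\mathcal A$ gives an algorithm for Problem 1 with expected ratio at most $C$.*

**Theorem 2.** *Under Assumption 1, an $\alpha$-oracle for $\mathcal A$ gives, for every integer $r\ge1$, an algorithm for Problem 1 with expected ratio at most*

$$C(4\alpha)^{r+2}(1+\ln M)^{1/r}.$$

*For fixed $\alpha$, a suitable $r$ makes this $2^{O(\sqrt{\log\log M})}$.*

A label chosen among $e^{\Omega(\lambda)}$ candidates can imitate biased coins whose total relative entropy is $\Omega(\lambda)$. Since $\Delta=O(k\lambda)$ for large $\lambda$, we aim to generate a member of $\mathcal A$ one coin at a time, with total relative entropy $O(\Delta)$. The obstacle is that an oracle supplies whole solutions and gives no access to their conditional probabilities.

### A. From whole samples to single coins

**Definition 1.** A *sampler* builds a set $X$, initially empty, in a fixed sequence of passes. Pass $i$ has a fixed density $q_i\in(0,1/M]$ and makes at most one *offer* to each slot. In an offer, the sampler chooses a bias $b$ from its history and private randomness. A coin of that bias is tossed, and the slot joins $X$ on heads. The sampler may finish by naming a set $A$. Its *load* is $\sum_iq_i$. Its *price* is the expected sum of $d(b\|q_i)$ over all offers.

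The next lemma is the main tool. It turns the ability to draw $Y$ into a sampler that competes with the thinned set $Y_\theta$.

**Lemma 3.** *Let $Y$ be a random set that can be drawn privately. Let $0<q\le1/2$, $0<\theta<1$ and $\delta>0$. Let $H\le\bar H$ be real set functions, with $\bar H$ decreasing. There is a sampler of load at most $2q$ whose output $X$ and price $P$ satisfy*

$$\mathbb EH(X)+(1-\theta)P\le\mathbb E\bar H(Y_\theta)+\theta D(Y\|\mu_q)+\delta.$$

*Its pass densities depend only on $q$ and $M$. It draws $Y$ once. If $H$ is the expectation of a polynomially bounded quantity that can be sampled in polynomial time, then the sampler runs in time polynomial in $n$, $M$ and $1/\delta$.*

*Proof.* Use $m_0=\lceil2qM\rceil$ passes, each of density

$$q'=1-(1-q)^{1/m_0}\le2q/m_0\le1/M.$$

Index the pairs (pass, slot) by $1,\dots,m$, pass by pass. A vector in $\{0,1\}^m$ represents the set of slots that have at least one 1, and we evaluate $H$ on that set.

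Draw $Y$ and lift it to a vector $y$. Slots outside $Y$ receive zeros. Each slot of $Y$ receives independent bits of bias $q'$, conditioned on not all being zero. This rule sends $\mu_q$ to $\mu_{q'}$, so $D(y\|\mu_{q'})\le D(Y\|\mu_q)$. Let $y^\theta$ keep each 1 of $y$ independently with probability $\theta$. The slots of $Y$ then survive independently with probability at least $\theta$. Hence $\mathbb EH(y^\theta)\le\mathbb E\bar H(Y_\theta)$.

The sampler produces $x_1,\dots,x_m$ in order. At step $i$, put

$$\gamma_i=\mathbb E\big[H(x_{<i},0,y^\theta_{>i})-H(x_{<i},1,y^\theta_{>i})\mid x_{<i},y_{>i}\big].$$

The expectation is over a fresh thinning only. Using fresh random samples, compute an estimate $\hat\gamma_i$ from $(x_{<i},y_{>i})$ with $\mathbb E|\hat\gamma_i-\gamma_i|\le\delta/m$. Polynomially many samples suffice under the stated condition on $H$. Set

$$b_i=\frac{q'e^{\hat\gamma_i}}{1-q'+q'e^{\hat\gamma_i}}.$$

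With probability $\theta$, make an offer of bias $b_i$ and let $x_i$ be its outcome. Otherwise set $x_i=0$. Thus $P=\theta\sum_i\mathbb Ed(b_i\|q')$.

For the analysis, put $\rho_i=\Pr[y_i=1\mid x_{<i},y_{>i}]$ and $G_i=\mathbb EH(x_{\le i},y^\theta_{>i})$. By (2),

$$G_i-G_{i-1}=\theta\,\mathbb E[\gamma_i(\rho_i-b_i)]\le\theta\,\mathbb E\big[d(\rho_i\|q')-d(b_i\|q')\big]+\delta/m. \tag{4}$$

Let $K_i$ be the expected relative entropy, with respect to $\mu_{q'}$, of $y_{>i}$ given $x_{\le i}$. The chain rule gives

$$K_i=K_{i-1}-\mathbb Ed(\rho_i\|q')+I(x_i;y_{>i}\mid x_{<i}).$$

The mutual information is at most $\mathbb Ed(\theta b_i\|\theta q')$, which is at most $\theta\,\mathbb Ed(b_i\|q')$ by convexity. Since $K_m=0$, we obtain $\sum_i\mathbb Ed(\rho_i\|q')\le K_0+P$. Summing (4) now yields

$$G_m-G_0\le\theta(K_0+P)-P+\delta,$$

which is the claim. ∎

The next lemma converts price into labels. Its proof is in Appendix A.

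**Lemma 4.** *Suppose the slots have independent uniform labels from a set of size $M'\le M$, and let $\ell\ge2$. Consider a polynomial-time sampler of load $\beta$ and price $P$ whose named set always satisfies $|A|\le n_0$. It can be simulated using the labels so that $(X,A)$ keeps its law and*

$$\mathbb E|\chi(A\cap X)|\le\Big(4\beta M+2+\frac{4P}{\ell}\Big)\Big(1+\frac{6n_0e^{2\ell}}{M'}\Big).$$

*The expected time is polynomial in $n$, $M$ and $e^\ell$.*

### B. Building a sampler from the oracle

Assume in this subsection that $\lambda\ge a_0:=1024$. Fix a set $W$ of slots that are already available. We work on $E'=E\setminus W$ with the family

$$\mathcal A'=\{A\subseteq E':A\cup W\in\mathcal A\}.$$

Giving $W$ weight zero turns the oracle into an $\alpha$-oracle for $\mathcal A'$.

Put $\xi(u)=\ln_+(u/p)\le\lambda$. For $X\subseteq E'$, $a\ge a_0$ and independent uniform variables $U_e\in[0,1]$, define the linear weight

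$$w_{X,a,U}(A)=|A|+\sum_{e\in A\setminus X}\big(a+\xi(U_e)\big).$$

Let $\Phi_a(X)$ be its expected minimum over $\mathcal A'$, and let $\widetilde\Phi_a(X)$ be the expected weight of the oracle's answer. Then $\Phi_a$ is decreasing in $X$, and $\Phi_a\le\widetilde\Phi_a\le\alpha\Phi_a$. We will enlarge $X$ while raising $a$ to at least $\lambda$, keeping the expected weight under control.

Define

$$g_a(u)=a^{-4}e^{-(1+a^{-2})\xi(u)},\qquad q_a=\int_0^1g_a(u)\,du\le a^{-4}p(1+a^2)\le\frac{2p}{a^2}.$$

The procedure $\mathrm{Draw}(X,a)$ draws $U$ and obtains the oracle's answer $A$ for $w_{X,a,U}$. It puts $S=A\setminus X$. It returns the set $Y$ obtained from $S$ by adding each other slot $e$ independently with probability $g_a(U_e)$.

For this set $Y$, write $s=\mathbb E|S|$ and $K=D(Y\|\mu_{q_a})$. Let $\kappa(\theta)$ be the average of $D(Y\cap I\|\mu_{q_a})$ over an independent ground set $I\sim\mu_\theta$. Thus $\kappa\ge0$ and $\kappa(1)=K$.

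**Lemma 5.** *We have*

$$K\le4s\ln a+(1+a^{-2})\,\mathbb E\sum_{e\in S}\xi(U_e)\le2\widetilde\Phi_a(X). \tag{5}$$

*For all $a'\ge a_0$ and $0<\theta\le1$,*

$$\mathbb E\Phi_{a'}(X\cup Y_\theta)\le\mathbb E|A|+a'(1-\theta)s+K-\kappa(\theta). \tag{6}$$

*Proof.* Given $U$, compare $Y$ with the product law of biases $g_a(U_e)$. The relative entropy is $\sum_{e\in S}\ln(1/g_a(U_e))$. Averaging that product law over $U$ gives $\mu_{q_a}$, so convexity proves the first inequality of (5). The second follows from $4\ln a\le a$.

For (6), write $Y_\theta=Y\cap I$. Condition on $(I,Y\cap I)$ and apply Lemma 1 to $Y\setminus I$. Use fresh uniform variables on $I$. This gives a uniform vector $U'$ that is independent of $(I,Y\cap I)$. Since $q_a\le p$, the chain rule gives

$$\mathbb E\sum_{e\in Y\setminus I}\xi(U'_e)\le K-\kappa(\theta).$$

Extend the coupling by drawing $A$ from its conditional law given $Y$. Use $A$ as a candidate for the weights $w_{X\cup(Y\cap I),a',U'}$. Its elements outside $X\cup(Y\cap I)$ form the set $S\setminus I$. This set is contained in $Y\setminus I$ and has expected size $(1-\theta)s$. ∎

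**Proposition 2.** *Put $\Gamma=1$ in the setting of Theorem 1, and $\Gamma=(4\alpha)^{r+1}\lambda^{1/r}$ in the setting of Theorem 2. Put $\Psi=\Phi_{a_0}(\emptyset)+1$. There is a polynomial-time sampler of load at most $\Gamma p$ and price at most $24\Gamma\Psi$. It names a set $A\in\mathcal A'$ with*

$$\mathbb E|A\setminus X|\le3\Gamma\Psi/\lambda,\qquad |A|\le1026\,\alpha\lambda f(W)\ \text{ always}.$$

*Proof.* **Exact oracle.** Perform one round for each $a=a_0,a_0+1,\dots,\lceil\lambda\rceil-1$. Condition on the set $X$ at the start of the round, and let $Y=\mathrm{Draw}(X,a)$.

If $\theta\ge a^{-1/2}$, then $(a+1)(1-\theta)+4\ln a\le a$, because $\sqrt a\ge1+4\ln a$ for $a\ge1024$. Since $\widetilde\Phi_a=\Phi_a$, inequalities (5) and (6) give

$$\mathbb E\Phi_{a+1}(X\cup Y_\theta)\le(1+a^{-2})\Phi_a(X)-\kappa(\theta). \tag{7}$$

Let $J=\lfloor\frac12\log_2a\rfloor$. Choose $j\in\{1,\dots,J\}$ with probability proportional to $8^j$, and choose $I\sim\mu_{2^{1-j}}$. Given $j$ and $I$, apply Lemma 3 to $Y\cap I$ on the ground set $I$, with

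$$q=q_a,\qquad\theta=\tfrac12,\qquad\delta=a^{-2},\qquad H=\bar H=4\Phi_{a+1}(X\cup\cdot).$$

Add its output to $X$, obtaining $X'$. Let $P_a$ be the price of the round. Thinning $Y\cap I$ by one half thins $Y$ by $2^{-j}\ge a^{-1/2}$. Lemma 3 and (7) therefore give

$$4\,\mathbb E\Phi_{a+1}(X')+\tfrac12P_a\le4(1+a^{-2})\Phi_a(X)-4\,\mathbb E\kappa(2^{-j})+\tfrac12\,\mathbb E\kappa(2^{1-j})+a^{-2}.$$

We have $\Pr[j=1]\le8^{1-J}\le64a^{-3/2}$. Shifting the index shows that

$$\mathbb E\kappa(2^{1-j})\le64a^{-3/2}K+8\,\mathbb E\kappa(2^{-j}).$$

So the unknown values of $\kappa$ cancel. With $K\le2\Phi_a(X)$, we get

$$\mathbb E\Phi_{a+1}(X')+\tfrac18P_a\le(1+17a^{-3/2})\Phi_a(X)+a^{-2}.$$

Now $\prod_{a\ge1024}(1+17a^{-3/2})\le e^{34/\sqrt{1023}}<3$. At the final value $a_*=\lceil\lambda\rceil$, the total price $P$ thus satisfies

$$\mathbb E\Phi_{a_*}(X)+P/8\le3\Psi.$$

The load is at most $\sum_{a\ge a_0}2q_a\le p$.

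**Approximate oracle.** Put $\varepsilon=\lambda^{-1/r}$. Perform $r$ rounds, starting at $a=a_0$ and passing from $a$ to $a'=a/\varepsilon$ each time. In a round, let $Y=\mathrm{Draw}(X,a)$. By (5) and (6),

$$\mathbb E\Phi_{a'}(X\cup Y_{1-\varepsilon})\le\mathbb E|A|+as+K\le2\widetilde\Phi_a(X).$$

Apply Lemma 3 with $q=q_a$, $\theta=1-\varepsilon$, $\delta=1$, $H=\widetilde\Phi_{a'}(X\cup\cdot)$ and $\bar H=\alpha\Phi_{a'}(X\cup\cdot)$. Adding its output to $X$ gives

$$\mathbb E\widetilde\Phi_{a'}(X')+\varepsilon P_a\le4\alpha\widetilde\Phi_a(X)+1.$$

At the final value $a_*=1024\lambda$, we obtain

$$\mathbb E\widetilde\Phi_{a_*}(X)+\varepsilon P\le(4\alpha)^{r+1}\Psi.$$

The load is at most $rp\le\Gamma p$.

**Last step.** In both cases, name the oracle's answer $A$ for $w_{X,a_*,U}$ with a fresh $U$. Its weight is at least $|A|+\lambda|A\setminus X|$ and at most $\alpha(1+a_*+\lambda)f(W)$. Its expected weight is at most $3\Gamma\Psi$. Both claims about $A$ follow. ∎

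### C. The algorithm

**Algorithm 1.** For each guess $k=1,\dots,M$, put $p=k/M$ and $\lambda=\ln(1/p)$, and do the following.

1. Let $W$ be the set of slots whose label is at most $6k$.
2. If $\lambda<a_0$, let $A$ be the oracle's answer for $\mathcal A'$ with unit weights.
3. If $\lambda\ge a_0$, simulate the sampler of Proposition 2 by Lemma 4, with $\ell=\lambda/8$. Let $A$ be the set it names.
4. Put $R_k=\chi(W\cup A)$.

Return a smallest $R_k$.

**Correctness:** Every $R_k$ is valid, since $W\cup A\in\mathcal A$ and $\mathcal A$ is increasing.

**Running time:** All weights are polynomially bounded, and $e^\ell\le M$. The bound follows from Proposition 2 and Lemma 4.

**Approximation bound:** *Proof of Theorems 1 and 2.* Consider the guess that equals the integer $k$ of Section III. By (3), it suffices to prove $\mathbb E|R_k|=O(\alpha\Gamma k)$ when $\lambda\ge a_0$, and $\mathbb E|R_k|=O(\alpha k)$ otherwise.

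The case $6k\ge M$ is trivial, so let $6k<M$. Then $W\sim\mu_{6p}$. If $\lambda<a_0$, Lemma 2 gives $\mathbb E|R_k|\le6k+\alpha\Delta=O(\alpha k)$. Assume now that $\lambda\ge a_0$, so that $\Delta\le4k\lambda$.

First we bound $\Psi$. Use the coupling from Lemma 2(c), with $W=\{e:U_e\le6p\}$. Given $W$, the variables $(U_e-6p)/(1-6p)$ for $e\notin W$ are independent and uniform, and each is at most $U_e$. The set $Y\setminus W$ belongs to $\mathcal A'$, and its elements have $\xi(U_e)\ge\ln6>1$. Hence

$$\mathbb E\Phi_{a_0}(\emptyset)\le\mathbb E\sum_{e\in Y\setminus W}\big(1+a_0+\xi(U_e)\big)\le1026\,\Delta. \tag{8}$$

Next we bound $f(W)$. The set $W$ stochastically contains the union of two independent sets of law $\mu_{3p}$. Lemma 2(c) and Markov's inequality, applied to each, give

$$\Pr\big[f(W)>Me^{-\lambda/3}\big]\le16\lambda^2e^{-4\lambda/3}\le p.$$

This event contributes at most $pM=k$ to $\mathbb E|R_k|$.

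Condition on any $W$ outside that event. The remaining labels are independent and uniform on $M'=M-6k\ge M/2$ values. With $n_0=1026\alpha\lambda f(W)$, the last factor in Lemma 4 is at most $1+12312\,\alpha\lambda e^{-\lambda/12}\le2\alpha$. Lemma 4 and Proposition 2 give

$$\mathbb E\big[|R_k|\mid W\big]\le6k+2\alpha\Big(4\Gamma k+2+\frac{768\,\Gamma\Psi}{\lambda}\Big)+\frac{3\Gamma\Psi}{\lambda}.$$

By (8), $\mathbb E\Psi=O(k\lambda)$. Averaging over $W$ finishes the proof. ∎

Every finite family has an exact oracle if running time is ignored. The proof therefore also shows that $\mathbb E\,\mathrm{OPT}=\Theta(k)$ for every increasing family, with absolute constants.

## VI. Examples and Comparison with AAMRP

Proposition 1 and the two theorems give the following guarantees.

**Corollary 1.** *Under Assumption 1, the following expected ratios are achievable in expected polynomial time:*

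*(a) $C$ for the graph form of MRP, on every directed graph;*

*(b) $C$ for Example 2 with any mission automaton, if the system is acyclic apart from self-loops at terminal states;*

*(c) $2^{O(\sqrt{\log\log M})}$ for Example 2 on every system, if the number $t$ of guarded clauses is fixed.*

**Example 3 (Explaining a failure).** A user may ask for a few requirements that together block every route to the accepting vertices. This is the directed label cut problem. Minimum cut is an exact oracle, so Theorem 1 applies under Assumption 1.

**Example 4 (Teams and assignments).** Suppose a fixed number of robots must travel between given endpoints in one directed graph, under one shared revision. The algorithm of Feldman and Ruhl (2006) finds a minimum-weight subgraph connecting a fixed number of ordered pairs in polynomial time. Under Assumption 1, Theorem 1 then gives an expected ratio that does not depend on the number of robots. It applies in the same way to labeled perfect matchings, spanning trees and arborescences.

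We now compare with AAMRP. A *reachability instance* is an instance of Example 1 in which each accepting vertex has a free self-loop. On such an instance, AAMRP keeps a label set $L(v)$ at each discovered vertex, starting from $L(v_s)=\emptyset$. It repeatedly settles an unsettled vertex $u$ with smallest $|L(u)|$. For each edge $(u,v)$, it adds the edge's label, if any, to a copy of $L(u)$. The result replaces $L(v)$ if it is strictly smaller or if $v$ is new. The output is a smallest set at an accepting vertex. We assume that ties are broken without looking at unread labels.

**Theorem 3.** *Under Assumption 1, the supremum of the expected ratio of AAMRP over reachability instances is $\Theta(\log M/\log\log M)$ as $M\to\infty$. The lower bound holds on planar directed acyclic graphs.*

The proof is in Appendix B. Random labels thus give the heuristic a guarantee on every reachability instance, but not a constant one. Our model differs from the benchmark of Kim et al. (2014), in which the graphs were random too.

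## VII. Related Work

The graph form of MRP is closely related to the labeled path problem (Hassin, Monnot and Segev 2007) and to minimum constraint removal (Hauser 2014). The worst-case guarantees known for the general problems are polynomial. Even for Red-Blue Set Cover with $m$ sets, the guarantee of Chlamtáč, Makarychev and Vakilian (2023) is $\tilde O(m^{1/3})$.

The closest average-case result that we know is by Arpino, Dmitriev and Grometto (2023). They obtain constant ratios for random hitting set with independent, identically distributed incidences, over a wide range of parameters. Hitting set corresponds to one special graph, a chain of bundles of parallel edges. Theorem 1 places no condition on the structure beyond the oracle.

Feng, Fu and Guo (2026) give an approximation scheme for two-terminal reliability, which is $\mu_p(\mathcal A)$ for path families. The corresponding problem for cuts is #BIS-hard (Feng and Guo 2024; Feng, Fu and Guo 2026). Algorithm 1 never estimates such probabilities.

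Several ingredients have precedents:

- Lemma 1 is a sequential coupling of the kind used by Marton (1996).
- Optimization under random weights was related to counting by Barvinok and Samorodnitsky (2007) and by Hazan and Jaakkola (2012).
- Lemma 4 adapts the correspondence between relative entropy and rejection sampling (Harsha et al. 2010). Splitting into blocks of bounded entropy appears in Havasi, Peharz and Hernández-Lobato (2019).
- The biases in Lemma 3 are those of heat-bath dynamics. The gap it addresses, between drawing a whole object and generating it step by step, underlies inaccessible entropy (Haitner et al. 2009).

Etesami, Mahloujifar and Mahmoody (2020) steer a product distribution into an event in time polynomial in the inverse of its probability. Here that probability can be exponentially small.

## VIII. Conclusions

Under independent uniform labels, exact linear optimization suffices to approximate the minimum number of labels within a constant expected ratio. This covers the graph form of MRP, hazard revision on acyclic systems, and the search for small explanations of failure. For a fixed mission automaton on a system with cycles, we obtain the weaker ratio $2^{O(\sqrt{\log\log M})}$ for hazard revision. We do not know whether a constant is achievable there.

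The constants in the proof are large, and we have not implemented the algorithm. Propositions in real workspaces are also spatially correlated, which Assumption 1 excludes. Reducing the constants and allowing correlated labels are the natural next steps.

## Appendix A: Simulating a Sampler with Random Labels

*Proof of Lemma 4.* Number the labels $1,\dots,M'$.

**Independent indicators.** Let $Z_e^j$ be independent bits of bias $1/(M'-j+1)$, for $1\le j\le M'$. The values $\min\{j:Z_e^j=1\}$ are independent and uniform, so we may identify them with $\chi(e)$. Given $\chi$, the algorithm generates $Z$ by using zeros before $\chi(e)$, a one at $\chi(e)$, and fresh coins afterwards. For all $j>M'/2$, including $j>M'$, we then redefine $Z_e^j=1$.

**Blocks.** Group consecutive passes greedily into *epochs* of total density at most $1/M$. Any two consecutive epochs have total density above $1/M$. So the number of epochs is $N_1\le2\beta M+1$.

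Call an offer of bias $b$ and density $q$ *steep* if $b>qe^\ell$, and *ordinary* otherwise. By (1), a steep offer has $d(b\|q)\ge(\ell-1)b$. The expected number of heads in steep offers is therefore at most $2P/\ell$.

Divide an execution into blocks. Within a block, let $L$ be the product over ordinary offers of $b/q$ for heads and $(1-b)/(1-q)$ for tails. End the block when $L\ge e^\ell$ or the epoch ends. Every factor is at most $e^\ell$, so $L\le e^{2\ell}$.

If ordinary coins are tossed with bias $q$ in place of $b$, the final value of $L$ has mean one. It is the density of the true law of the block with respect to this altered law. Under the true law, given the earlier blocks, $\mathbb E\ln L$ is the price of the block's ordinary offers. Also $\mathbb E\ln_+(1/L)\le1$, since $x\ln_+(1/x)\le1$.

Let $B$ be the number of blocks, and let $N_2$ count those that end with $L\ge e^\ell$. Then $B\le N_1+N_2$. Summing over blocks gives $\ell\,\mathbb EN_2\le P+\mathbb EB$. Consequently,

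$$\mathbb EB\le2N_1+2P/\ell. \tag{9}$$

**Trials.** We generate the blocks by rejection sampling, numbering all trials consecutively. In trial $j$, prepare for each slot $e$ one coin of bias $q_i$ for every pass $i$ of the current epoch. Make these coins independent, and all tails whenever $Z_e^j=0$. This is possible because

$$1-\prod_i(1-q_i)\le1/M\le\Pr[Z_e^j=1].$$

Run the next block, using the prepared coins for ordinary offers and fresh coins of the true bias for steep offers. Accept it with probability $Le^{-2\ell}$. On rejection, restore the sampler's state and start the next trial.

Each trial is accepted with probability $e^{-2\ell}$, and an accepted block has its true conditional law, whatever the trial number. So the accepted execution $\mathcal E$, including the named set $A$, has the law of the sampler. The total number $N$ of trials satisfies $\mathbb E[N\mid\mathcal E]=Be^{2\ell}$. This also proves the time bound.

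**Counting labels.** Fix $\mathcal E$ and a slot $e\in A\cap X$ that joined $X$ through an ordinary offer. Then $Z_e^j=1$ for some accepted trial $j$. If $N\le M'/2$, it follows that $\chi(e)\le j$, so $\chi(e)$ is the number of a trial. That trial was accepted, unless $Z_e^{j'}=1$ for some rejected trial $j'\le M'/2$.

Given $\mathcal E$ and the pattern of acceptances, the randomness of a rejected trial is conditioned only on its own rejection. Rejection has probability at least $1/2$. So for such a trial $j'\le M'/2$, the conditional probability of $Z_e^{j'}=1$ is at most $4/M'$. Given $\mathcal E$, the probability that $\chi(e)$ is not the number of an accepted trial is therefore at most

$$\Pr[N>M'/2\mid\mathcal E]+\frac{4\,\mathbb E[N\mid\mathcal E]}{M'}\le\frac{6Be^{2\ell}}{M'}.$$

Count one label for each accepted trial, each steep head, and each such exceptional slot. This gives

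$$\mathbb E|\chi(A\cap X)|\le\mathbb EB\,\Big(1+\frac{6n_0e^{2\ell}}{M'}\Big)+\frac{2P}{\ell}.$$

Substituting (9) proves the lemma. ∎

## Appendix B: The Expected Ratio of AAMRP

*Proof of Theorem 3.* **Upper bound.** The settled sets have nondecreasing sizes, so $L(u)$ never changes after $u$ is settled. At that moment, the labels of the edges leaving $u$ are still unread. Choose a permutation $\sigma_u$ of $[M]$, determined by $L(u)$, that maps $L(u)$ onto $\{1,\dots,|L(u)|\}$. For each labeled edge $e$ leaving $u$, put $\tau_e=\sigma_u(\chi(e))$. For edges that are never read, put $\tau_e=\chi(e)$. The variables $\tau_e$ are independent and uniform.

Fix an integer $h\le M$, and let $W=\{e:\tau_e\le h\}$, which has law $\mu_{h/M}$. At termination, the quantity $\max\{h,|L(\cdot)|\}$ grows by at most one along any edge with a reachable tail. It does not grow along a free edge. It also does not grow along an edge $e=(u,v)$ of $W$, because then $|L(u)|<h$ or $\chi(e)\in L(u)$. Hence the output has size at most $h+f(W)$.

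Take $c=\lceil\sqrt{\ln M}\rceil$ and $h=\min\{ck,M\}$. By Lemma 2, the expected output size is at most

$$ck+\frac{2k(1+\ln M)}{\ln c}.$$

Inequality (3) gives the upper bound.

**Lower bound.** Join $T=\lfloor\ln M/\ln\ln M\rfloor-1$ bundles in series. Each bundle has $m=\lceil2M/\ln M\rceil$ parallel labeled edges, and the last vertex is accepting. Apart from the accepting self-loop, this is a planar directed acyclic graph.

For large $M$, a given label occurs in a given bundle with probability at least $1/\ln M$. So the expected number of labels occurring in all bundles is at least $M(\ln M)^{-T}\ge\ln M$. These events are pairwise negatively correlated, because $(1-2/M)^m\le(1-1/M)^{2m}$. Chebyshev's inequality gives $\Pr[\mathrm{OPT}>1]\le1/\ln M$.

AAMRP reaches each bundle with at most $T$ labels, chosen independently of that bundle. It crosses without a new label with probability at most $mT/M=o(1)$. Its output therefore has expected size $(1-o(1))T$, and it never exceeds $T$. The expected ratio is at least $(1-o(1))T-T/\ln M$. ∎
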